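# On the Sum Constraint with a Pinned Task: Convex Hull and Exact Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Sequence Dependent Cumulative Cost Problem (SDCCP), each task pays its cost times a sum taken over the tasks that precede it. We pin a single task to a prescribed position and ask about the convex hull of three quantities: the sum of that task, the total cost of the tasks before it, and the objective. These can take exponentially many values. We prove that, for integer data of total length $N$, their convex hull has $N^{O(\log^2 N)}$ vertices and can be computed within the same time bound. Hence minimizing total weighted completion time with one position constraint is not NP-hard, unless all of NP can be solved in quasi-polynomial time. This answers a question of Călinescu, Jaehn, Li and Wang. We obtain the same running time for the exact expected cost of a series of independent tests, one of which is pinned. Both results rest on a new bound for parametric path problems whose objective is not additive.

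## 1 Introduction

The *sum* constraint adds up a set of terms that is selected by a variable. Yunes [14] described its convex hull and used it to model the *Sequence Dependent Cumulative Cost Problem* (SDCCP), which arises when the tests of a new product are scheduled. In this problem the tasks are put in sequence, subject to bounds on their positions. Without the bounds, sorting gives an optimal sequence [13]. A bound on just one task is enough to make sorting fail.

The hull in [14] treats the terms of the sum as free non-negative variables. It ignores the objective, and also the fact that the terms are a permutation of given numbers. We ask what happens when both are restored in the smallest nontrivial case, where one task is pinned to a position. How many vertices does the resulting hull have? To our knowledge, this has not been studied.

We give two results. First, the hull has quasi-polynomially many vertices, and a simple dynamic program lists them. This solves the SDCCP with one restricted task exactly in quasi-polynomial time. For that problem, Călinescu, Jaehn, Li and Wang [3] gave pseudo-polynomial algorithms and a fully polynomial approximation scheme, and asked whether it is NP-hard. It is not, unless every problem in NP has a quasi-polynomial algorithm. Second, the SDCCP objective is only a substitute for the expected cost of testing, and we show that the expected cost itself can be minimized in quasi-polynomial time when one test is pinned. We do not obtain polynomial time, and we do not treat two pinned tasks.

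Section 2 states the results and turns sequences into paths. In Sect. 3 we review earlier work on parametric paths and explain why it does not apply. Section 4 proves the main bound, and Sect. 5 derives the algorithm. The expected cost is treated in Sect. 6, and Sect. 7 concludes.

## 2 The Pinned Problem and Its Convex Hull

Each task $i$ has a value $p_i$ and a cost $c_i$. (In [14] the values are indexed by position; we index them by task.) Writing $j\prec i$ when task $j$ precedes task $i$, the SDCCP maximizes or minimizes

$$f=\sum_i c_iv_i\ ,\qquad\text{where } v_i=\sum_{j\prec i}p_j\ . \tag{1}$$

Up to the constant $\sum_i c_ip_i$, this is the total weighted completion time on one machine. Logarithms are in base 2, and $N$ denotes the length of the input in bits.

**Definition 1.** *A* pinned instance *has tasks $0,1,\dots,n$, an integer $k$, and two disjoint, possibly empty sets $I_1,I_2\subseteq\{1,\dots,n\}$. The* front *of a sequence is the set of tasks that precede task $0$. A sequence is feasible if its front has exactly $k$ tasks, contains $I_1$ and is disjoint from $I_2$.*

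Let $\gamma_0=\sum_{j\prec 0}c_j$. The polytope we study is

$$\mathcal H=\operatorname{conv}\{(v_0,\gamma_0,f):\text{ the sequence is feasible}\}\ . \tag{2}$$

A change in $p_0$ and $c_0$ adds to $f$ an affine function of $(v_0,\gamma_0)$. So the vertices of $\mathcal H$ supply an optimal sequence for all data of the pinned task at once.

**Theorem 1.** *Consider a pinned instance in which all $p_i$ and $c_i$ are integers in $[0,M]$, with $n,M\ge2$. Then $\mathcal H$ has at most $n^{O(\log^2 n)}(\log M)^{O(\log n)}$ vertices. They can be listed, each with a sequence attaining it, within the same time bound.*

**Corollary 1.** *The SDCCP with non-negative integer data can be maximized and minimized exactly in time $N^{O(\log^2N)}$ in each of the following cases:*

*(a) only one task has a restricted set of positions;*

*(b) for some $k$, the allowed positions of every task are $[1,k]$, $[k+1,n]$ or $[1,n]$.*

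*Proof.* In case (a), pin the restricted task to each of its positions in turn. In case (b), add a pinned task with $p_0=c_0=0$ after position $k$. □

If either case were NP-hard, every problem in NP could therefore be solved in time $2^{O(\log^3N)}$.

In the application of [14], test $i$ succeeds with probability $\pi_i$, and $p_i=-\log\pi_i$. If the tests are independent and testing stops at the first failure, the expected cost is

$$\sum_i c_i\prod_{j\prec i}\pi_j\ . \tag{3}$$

**Theorem 2.** *For a pinned instance with non-negative integer costs and rational probabilities $\pi_i\in(0,1]$, a feasible sequence that minimizes (3) can be found in time $N^{O(\log^2N)}$.*

### 2.1 From Sequences to Paths

For $x,y\in\mathbb R^2$, let $x\times y=x_1y_2-x_2y_1$.

**Definition 2.** *An* area network *is a directed graph without parallel arcs. Its nodes form layers $0,\dots,n$ of at most $W$ nodes each, and every arc goes from one layer to the next. Each arc carries a vector in $\mathbb Z^2$ and an integer reward. For a path $P$ with successive vectors $d_1,d_2,\dots$ and rewards $r_1,r_2,\dots$, and for $\lambda\in\mathbb R^2$, let*

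$$D(P)=\sum_i d_i\ ,\quad F(P)=\sum_i r_i+\sum_{j<i}d_j\times d_i\ ,\quad F_\lambda(P)=F(P)+\lambda\times D(P)\ . \tag{4}$$

The double sum is twice the signed area between the polygonal line $d_1,d_2,\dots$ and its chord.

Two paths with the same ends are *equivalent* if they have the same $D$ and $F$. A path $P$ is *optimal at* $\lambda$ if $F_\lambda(P)>F_\lambda(P')$ for every inequivalent $P'$ with the same ends. The set $C(P)$ of all such $\lambda$ is open and convex, and we call it the *cell* of $P$. A path is *extreme* if its cell is nonempty.

The next reduction uses the ordering rule of Smith [13] in the same way as the dynamic programs of [3]. Reading a schedule as an area is also classical; see [7].

**Proposition 1.** *For every pinned instance there is an area network with $W\le n+1$, two nodes $a,b$ and a constant $f_0$ with the following properties. The paths from $a$ to $b$ correspond to the feasible fronts. For each such path $P$, we have $D(P)=(v_0,\gamma_0)$, and the largest value of $f$ among sequences with that front is $f_0+F(P)$.*

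*Proof.* Let $u_i=(p_i,c_i)$. Number the tasks $1,\dots,n$ by increasing angle of $u_i$, so that $u_j\times u_i\ge0$ for $1\le j<i$. A pair $j<i$ contributes $p_jc_i$ to $f$ if $j$ comes first, and $p_jc_i-u_j\times u_i$ otherwise. So it is best to order both sides of task $0$ by index.

Let $y_i=1$ if task $i$ is in the front and $y_i=0$ otherwise, and let $f_0=\sum_{0\le j<i}p_jc_i$. Then

$$\begin{aligned}f-f_0&=\sum_{i\ge1}y_i\,u_i\times u_0-\sum_{1\le j<i}(1-y_j)y_i\,u_j\times u_i\\&=\sum_{i\ge1}y_ir_i+\sum_{1\le j<i}y_jy_i\,u_j\times u_i\ ,\end{aligned}$$

where $r_i=u_i\times(u_0+\dots+u_{i-1})$.

Take nodes $(i,\ell)$ for $0\le\ell\le i\le n$, with $a=(0,0)$ and $b=(n,k)$. Unless $i\in I_2$, join $(i-1,\ell)$ to $(i,\ell+1)$ by an arc with vector $u_i$ and reward $r_i$. Unless $i\in I_1$, join $(i-1,\ell)$ to $(i,\ell)$ by an arc with zero vector and zero reward. □

## 3 The Parametric Approach

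If all vectors are parallel, the area vanishes and (4) is the classical parametric path problem. Gusfield [8] showed that it has $n^{O(\log n)}$ extreme paths in a graph with $n$ nodes. Carstensen [4] gave a matching lower bound, which holds even with short integer weights [11]. So no polynomial bound can hold for all area networks. Quasi-polynomial bounds for additive weights with more parameters appear in [6] and [2]. Enumerating extreme paths in order to optimize a nonlinear function is a known technique [12].

These bounds use additivity: a subpath of a path that is optimal at $\lambda$ is optimal at the same $\lambda$. In an area network, the parameter seen by a subpath is shifted by an amount that depends on the rest of the path. Two halves with $T$ extreme paths each might then combine in $T^2$ ways, and repeated squaring gives an exponential number.

This does happen for other quadratic objectives. Let the $d_i$ be scalars, replace $d_j\times d_i$ by $-2d_jd_i$, and let $r_i=-d_i^2$. Then $F=-D^2$. If step $i$ offers a choice between $0$ and $2^i$, all $2^n$ paths are extreme. With arbitrary step sizes, optimization contains the subset sum problem. This is the usual source of hardness for half-products [1], which model many scheduling problems with two sorted groups of jobs. Hardness results for scheduling with many positional deadlines can be found in [5].

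Our proof therefore has to use the antisymmetry of $\times$. It shows that one half cannot be combined with many other halves unless those behave much like a family with a single parameter. Gusfield's argument then applies to them.

## 4 The Number of Extreme Paths

Throughout this section, all rewards and all coordinates of the vectors have absolute value at most $M$. We assume $n,W,M\ge2$ and put $\Lambda=\log(nM)$.

### 4.1 Cells and Positions

We write concatenation of paths as a product. Expanding (4) shows that, if $Q$ and $Q'$ have the same ends, then

$$F_\lambda(PQR)-F_\lambda(PQ'R)=F_\mu(Q)-F_\mu(Q')\ ,\quad\text{where }\mu=\lambda+D(P)-D(R)\ . \tag{5}$$

Here $P$ and $R$ may be empty. Also, $PQR$ and $PQ'R$ are equivalent exactly when $Q$ and $Q'$ are.

Define two translates of each cell and a map between them:

$$C^\pm(Q)=C(Q)\pm D(Q)\ ,\qquad\Theta_Q(x)=x+2D(Q)\ .$$

Thus $\Theta_Q$ maps $C^-(Q)$ onto $C^+(Q)$, and $\Theta_{PQ}=\Theta_Q\Theta_P$. These objects depend only on the equivalence class of the path.

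For $Q,Q'$ with the same ends, let $\phi^\pm_{QQ'}(z)$ be the value of $F_\mu(Q)-F_\mu(Q')$ at $\mu=z\mp D(Q)$. Explicitly,

$$\phi^\pm_{QQ'}(z)=F(Q)-F(Q')+z\times\big(D(Q)-D(Q')\big)\pm D(Q)\times D(Q')\ . \tag{6}$$

These are affine functions of $z$. They vanish identically when $Q$ and $Q'$ are equivalent.

**Lemma 1.** *(a) $C^-(PQ)\subseteq C^-(P)$ and $C^+(PQ)\subseteq C^+(Q)$.*

*(b) If $Q$ and $Q'$ are inequivalent, then $\phi^+_{QQ'}$ is positive on $C^+(Q)$ and negative on $C^+(Q')$. The same holds for $\phi^-$ and $C^-$. In particular, $C^+(Q)\cap C^+(Q')$ and $C^-(Q)\cap C^-(Q')$ are empty.*

*Proof.* If $PQ$ is optimal at $\lambda$, then by (5) $P$ is optimal at $\lambda-D(Q)$ and $Q$ is optimal at $\lambda+D(P)$. This gives (a). In (b), positivity is the definition of a cell. Negativity follows because $\phi^\pm_{QQ'}=-\phi^\pm_{Q'Q}$ by (6). □

Let a node $m$ split a path into $AB$. A *position* of the path at $m$ is a point $\Theta_A(x)$ with $x\in C^-(AB)$. In other words, it is a point $z=\lambda+D(A)-D(B)$ with $\lambda\in C(AB)$. By Lemma 1(a), a position at $m$ lies in $C^+(S)$ for every suffix $S$ of $A$, and in $C^-(R)$ for every prefix $R$ of $B$.

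For the next two lemmas, fix nodes $a,m,b$. Suppose that there are at most $T$ pairwise inequivalent extreme paths from $a$ to $m$, and at most $T$ from $m$ to $b$. Let $A_eB_e$, for $e\in E$, be pairwise inequivalent extreme paths from $a$ to $b$, split at $m$. Their halves are extreme by Lemma 1(a). We replace each half by a fixed representative of its class, so that equivalent halves are identical.

We first cut the cells into pieces on which non-negative affine functions are almost constant. These pieces are a simple planar version of Macbeath regions [9].

**Lemma 2.** *One can choose a position $z_e$ of each $A_eB_e$ at $m$, and two partitions of $E$, into $A$-groups and into $B$-groups, with these properties.*

*(a) Each partition has $O(T\Lambda^3)$ groups.*

*(b) If $e,e'$ are in the same $A$-group, then $A_e=A_{e'}$, and $\phi(z_{e'})\le2\phi(z_e)$ for every affine $\phi$ that is non-negative on $C^+(A_e)$.*

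*(c) If $e,e'$ are in the same $B$-group, then $B_e=B_{e'}$, and $\phi(z_{e'})\le2\phi(z_e)$ for every affine $\phi$ that is non-negative on $C^-(B_e)$.*

*Proof.* Call a rational number *short* if it has $O(\Lambda)$ bits. A bounded number of arithmetic operations on short numbers gives a short number. Each cell is a planar set defined by strict linear inequalities with short coefficients, so a nonempty cell contains a short point. Choose such a point in $C(A_eB_e)$, and let $z_e$ be the resulting position.

We construct the $A$-groups; the $B$-groups are obtained in the same way. Let $\mu_e\in C(A_e)$ be the short point that corresponds to $z_e\in C^+(A_e)$. Take a rectangle with short corners that contains every $\mu_e$ in its interior. The closures of the cells of the paths from $a$ to $m$ divide it into at most $T$ convex polygons with short vertices.

The graph joining two polygons that share a segment is planar. So the polygons have at most $6T$ interior sides in total, and at most $4T$ sides on the boundary of the rectangle. Using diagonals, cut them into at most $10T$ triangles. Assign each $\mu_e$ to a triangle of its own polygon that contains it.

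The three barycentric coordinates of $\mu_e$ are short. Hence each of them is zero or lies in one of $O(\Lambda)$ intervals $(2^{-i-1},2^{-i}]$. Put $e$ and $e'$ in the same group if they have the same triangle and, for each coordinate, the two values are both zero or lie in the same interval. This gives $O(T\Lambda^3)$ groups.

An affine function that is non-negative on the cell is a non-negative combination of the three coordinates. So it varies by a factor of at most 2 on a group. This property carries over from $C(A_e)$ to its affine image $C^+(A_e)$. □

The following lemma is where we use the optimality of a whole path, rather than of its halves separately.

**Lemma 3.** *Let $e,e'\in E$, $z=z_e$ and $z'=z_{e'}$.*

*(a) Suppose $e,e'$ are in the same $B$-group. Let $S,S'$ be suffixes of $A_e,A_{e'}$ that start at a common node. Let $R$ be a prefix of $B_e$, and $R'$ any path with the same ends as $R$. Put $\phi=\phi^-_{RR'}$ and $w=\phi^+_{SS'}(z)-\phi^+_{SS'}(z')$. Then*
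$$|\phi(\Theta_S\Theta_{S'}^{-1}z')|\le26\,(w+\phi(z))\ .$$

*(b) Suppose $e,e'$ are in the same $A$-group. Let $R,R'$ be prefixes of $B_e,B_{e'}$ that end at a common node. Let $S$ be a suffix of $A_e$, and $S'$ any path with the same ends as $S$. Put $\phi=\phi^+_{SS'}$ and $w=\phi^-_{RR'}(z)-\phi^-_{RR'}(z')$. Then*
$$|\phi(\Theta_R^{-1}\Theta_{R'}z')|\le26\,(w+\phi(z))\ .$$

*Proof.* (a) By Lemma 1, $w$ is the sum of the non-negative numbers $\phi^+_{SS'}(z)$ and $\phi^+_{S'S}(z')$. By Lemmas 1 and 2, $0\le\phi(z')\le2\phi(z)$.

Let $\sigma=D(S')-D(S)$, and let $\lambda$ be the parameter that gives $A_eB_e$ the position $z$. By (5), replacing $S$ by $S'$ lowers $F_\lambda$ by $\phi^+_{SS'}(z)$. If we then replace $R$ by $R'$, it is lowered by a further $\phi(z+\sigma)$. The total decrease is non-negative, so $\phi(z+\sigma)\ge-w$. The same argument for $e'$, replacing $S'$ by $S$ and then $R$ by $R'$, gives $\phi(z'-\sigma)\ge-w$.

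The number $\xi=\phi(z+\sigma)-\phi(z)=\phi(z')-\phi(z'-\sigma)$ therefore satisfies

$$-w-\phi(z)\le\xi\le w+\phi(z')\ ,$$

and so $|\xi|\le w+2\phi(z)$. Since $\Theta_S\Theta_{S'}^{-1}z'=z'-2\sigma$, the quantity to be bounded is $|\phi(z')-2\xi|\le6(w+\phi(z))$.

(b) Let $\sigma=D(R)-D(R')$, and replace the prefix first and the suffix second. Again we get $\phi(z+\sigma)\ge-w$ and $\phi(z'-\sigma)\ge-w$. Since $\Theta_R^{-1}\Theta_{R'}z'=z'-2\sigma$, the same computation applies. □

The constant 26 is larger than needed here. It is chosen so that the statement also holds in Sect. 6.

### 4.2 The Counting Argument

We need two more auxiliary results. The first uses the standard device of a triangle of maximum area.

**Lemma 4.** *Let $K$ be a positive integer, and let $[x_i,x_i']$ be finitely many segments in the plane. Suppose there are affine functions $\psi_i$ with $\psi_i(x_i)-\psi_i(x_i')=1$ and $|\psi_i(x_j)|\le K$ for all $i,j$. Then some $16K+2$ lines meet all the segments.*

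*Proof.* If the points $x_i$ are collinear, one line suffices. Otherwise, choose three of them that span a triangle of maximum area. Use affine coordinates in which these are $(0,0)$, $(1,0)$ and $(0,1)$. By maximality, every $x_i$ lies in $[-1,1]^2$.

Both partial derivatives of $\psi_i$ have absolute value at most $2K$. Hence some coordinate changes by at least $1/(4K)$ along $[x_i,x_i']$. On that segment, this coordinate takes a value $j/(4K)$ for an integer $j$ with $|j|\le4K$. These values define $2(8K+1)$ lines. □

The second is the halving argument of Gusfield [8], adapted so that different nodes may use different lines.

**Lemma 5.** *Let $\mathcal G$ be a family of pairwise inequivalent paths with the same ends. Suppose that for each inner node $t$ there are $L$ lines such that every member through $t$ has a position at $t$ on one of them. Then $|\mathcal G|\le(2LW)^{\lceil\log n\rceil}$.*

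*Proof.* We show by induction on $j$ that the members have at most $(2LW)^j$ inequivalent subpaths between any two nodes at most $2^j$ layers apart. For $j=0$ this holds because there are no parallel arcs.

For the inductive step, split the subpaths as $Q_1Q_2$ at a middle layer. There are at most $LW$ choices of a node $t$ in that layer and one of its lines. Fix such a choice, and consider the members with a position at $t$ on that line. The position lies in $C^+(Q_1)\cap C^-(Q_2)$.

By Lemma 1(b), the sets $C^+(Q_1)$ of inequivalent paths cut the line in disjoint intervals, and so do the sets $C^-(Q_2)$. Each of these two families has at most $(2LW)^{j-1}$ intervals. So at most $2(2LW)^{j-1}$ pairs of intervals intersect. Each pair determines the class of $Q_1Q_2$. □

**Theorem 3.** *Between any two nodes of an area network, there are at most $W^{O(\log^2n)}\Lambda^{O(\log n)}$ pairwise inequivalent extreme paths.*

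*Proof.* Let $G=(1668\,W)^{\lceil\log n\rceil}$. In the setting of Lemma 2, we first prove that

$$|E|=O(G\Lambda^3T)\ . \tag{7}$$

We give each $e\in E$ two weights.

- $w^+(e)$ is the maximum of $\phi^+_{SS'}(z_e)-\phi^+_{SS'}(z_{e'})$, over all $e'$ in the $B$-group of $e$ and all suffixes $S,S'$ of $A_e,A_{e'}$ that start at a common node.
- $w^-(e)$ is the maximum of $\phi^-_{RR'}(z_e)-\phi^-_{RR'}(z_{e'})$, over all $e'$ in the $A$-group of $e$ and all prefixes $R,R'$ of $B_e,B_{e'}$ that end at a common node.

Both weights are non-negative. We divide the members of $E$ into three cases.

*Case 1: $w^+(e)=w^-(e)=0$.* Such an $e$ is alone in its $A$-group. Indeed, any other member $e'$ would have $B_{e'}$ inequivalent to $B_e$. Taking $R=B_e$ and $R'=B_{e'}$ would then give $w^-(e)>0$, by Lemma 1(b).

*Case 2: $w^-(e)\ge w^+(e)$ and $w^-(e)>0$.* We claim that a $B$-group has at most $G$ such members. Let $H$ be the set of these members in one $B$-group. The paths $A_e$, for $e\in H$, are pairwise inequivalent.

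For $e\in H$, let the maximum defining $w^-(e)$ be attained by the member $\bar e$ and the function $\phi_e=\phi^-_{RR'}$. Since $\phi_e(z_{\bar e})\le0$, we have

$$0\le\phi_e(z_e)\le\phi_e(z_e)-\phi_e(z_{\bar e})=w^-(e)\ . \tag{8}$$

Fix a node $t$ strictly between $a$ and $m$. For each $e\in H$ whose path $A_e$ visits $t$, let $S_e$ be the suffix of $A_e$ from $t$, and put

$$x_e=\Theta_{S_e}^{-1}z_e\ ,\qquad x'_e=\Theta_{S_e}^{-1}z_{\bar e}\ ,\qquad\psi_e=\frac{\phi_e\circ\Theta_{S_e}}{w^-(e)}\ .$$

Since $A_{\bar e}=A_e$, both $z_e$ and $z_{\bar e}$ lie in the convex set $C^+(A_e)$. So every point of $[x_e,x'_e]$ is a position at $t$ of the path $A_e$, regarded on its own.

By (8), $\psi_e(x_e)-\psi_e(x_e')=1$. For any $e'\in H$ whose path also visits $t$, Lemma 3(a) and (8) give

$$|\psi_e(x_{e'})|\le\frac{26\,(w^+(e)+\phi_e(z_e))}{w^-(e)}\le52\ .$$

By Lemma 4, all these segments are met by 834 lines. This holds at every $t$, so Lemma 5 gives $|H|\le G$.

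*Case 3: $w^+(e)>w^-(e)$.* An $A$-group has at most $G$ such members. The proof is that of Case 2 with the two halves exchanged. We take $\bar e$ and $\phi_e=\phi^+_{SS'}$ attaining $w^+(e)$, and we let $R_e$ be the prefix of $B_e$ ending at $t$. Then we put $x_e=\Theta_{R_e}z_e$, $x_e'=\Theta_{R_e}z_{\bar e}$ and $\psi_e=(\phi_e\circ\Theta_{R_e}^{-1})/w^+(e)$. Lemma 3(b) replaces Lemma 3(a), and Lemma 5 is applied to the paths $B_e$.

The three cases and Lemma 2(a) prove (7).

Now let $T_j$ be the largest number of pairwise inequivalent extreme paths between two nodes at most $2^j$ layers apart. Then $T_0\le1$. Summing (7) over the nodes $m$ of a middle layer gives $T_j\le O(WG\Lambda^3)\,T_{j-1}$. Taking $j=\lceil\log n\rceil$ finishes the proof. □

## 5 Computing the Convex Hull

The algorithm is a forward dynamic program that discards paths that are not extreme. It does not need the groups or weights of Sect. 4.

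For each node $t$, layer by layer, we store one path from every class of extreme paths from $a$ to $t$. The *candidates* at $t$ are the stored paths of its predecessors, each extended by one arc. We remove equivalent duplicates. We keep a candidate if it strictly beats all the others for some $\lambda$. This test is a system of linear inequalities in two variables.

Prefixes of extreme paths are extreme, by Lemma 1(a). So every extreme class appears among the candidates. Conversely, at every $\lambda$ outside a finite union of lines, some extreme path is optimal. A candidate that beats the others on a nonempty open set must therefore be extreme. Hence the stored lists are correct, and the running time is polynomial in their sizes and the size of the network. By continuity, the list at $t$ contains a best path for every $\lambda$.

*Proof of Theorem 1.* Every vertex of $\mathcal H$ is the unique maximizer of a linear function in which $f$ has coefficient $+1$ or $-1$.

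A function of the first kind can be written as $f+\lambda\times(v_0,\gamma_0)$. By Proposition 1, the vertices obtained in this way are exactly the points $(D(P),f_0+F(P))$, for extreme paths $P$ from $a$ to $b$. The network has $W\le n+1$ and data of magnitude $O(nM^2)$. So Theorem 3 bounds the number of these vertices and the size of every list in the algorithm.

For the second kind, exchange $p_i$ and $c_i$ for all $i$. This exchanges $v_0$ and $\gamma_0$, and replaces $f$ by $\sum_{i\ne j}p_jc_i-f$. It thus reduces the second kind to the first. □

## 6 The Exact Expected Cost

We now prove Theorem 2. Let $M\ge2$ bound the costs and the numerators and denominators of the $\pi_i$.

Give the half-plane $\Gamma=\{(c,\pi):\pi>0\}$ the group operation

$$(c,\pi)(c',\pi')=(c+\pi c',\ \pi\pi')\ ,$$

and write $c(x)$ and $\pi(x)$ for the coordinates of $x$. If test $i$ is identified with $(c_i,\pi_i)$, then (3) is the first coordinate of the product of the tests, in their order. Multiplication by a fixed element, on either side, is an affine bijection of the plane. Moreover,

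$$c(gxh)-c(gyh)=\pi(g)\,(c(x)-c(y))\qquad\text{whenever }\pi(x)=\pi(y)\ . \tag{9}$$

By (9) and adjacent interchanges, each side of the pinned test may be sorted by nondecreasing $c_i/(1-\pi_i)$, read as $+\infty$ when $\pi_i=1$ [10]. We number the tests $1,\dots,n$ in that order.

We use the graph of Proposition 1 with one more counter in each node. It records the sum of $\lfloor n\log(1/\pi_i)\rfloor$ over the tests placed in the front so far. The layers then have $W=O(n^3\log M)$ nodes.

For a path $Q$, let $g(Q)$ be the ordered product of the tests it places in the front, and $h(Q)$ that of its other tests. The number $\pi(g(Q))\,\pi(h(Q))$ depends only on the ends of $Q$. Because of the new counter, paths $Q,Q'$ with the same ends satisfy

$$1/2\le\pi(g(Q'))/\pi(g(Q))\le2\ . \tag{10}$$

For $\lambda\in\Gamma$, let $F_\lambda(Q)=c(g(Q)\,\lambda\,h(Q))$. This is affine in $\lambda$. For a path through all the layers and $\lambda=(c_0,\pi_0)$, it equals (3).

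Call two paths with the same ends equivalent if they have the same $g$ and $h$. This holds exactly when they have the same function $F_\lambda$. The cell $C(Q)$ is now the set of $\lambda\in\Gamma$ at which $Q$ is strictly cheaper than all inequivalent paths with the same ends. For $g=g(Q)$ and $h=h(Q)$, put

$$C^-(Q)=g\,C(Q)\ ,\qquad C^+(Q)=C(Q)\,h\ ,\qquad\Theta_Q(x)=g^{-1}xh\ .$$

As before, $\Theta_Q$ maps $C^-(Q)$ onto $C^+(Q)$, and $\Theta_{PQ}=\Theta_Q\Theta_P$.

For $\alpha,\beta\in\Gamma$ with $\pi(\alpha)\pi(\beta)=1$, let $\ell_{\alpha,\beta}(z)=c(\alpha z\beta)-c(z)$. If $Q'$ has the same ends as $Q$, and has products $g',h'$, define

$$\phi^-_{QQ'}=\ell_{g'g^{-1},\,h'h^{-1}}\ ,\qquad\phi^+_{QQ'}=\ell_{g^{-1}g',\,h^{-1}h'}\ .$$

These functions are affine. Their derivative in the first coordinate is $\pi(\alpha)-1$, which has absolute value at most 1 by (10).

**Lemma 6.** *With these definitions and $\Lambda=n\log M$, Lemmas 1, 2 and 3 remain true.*

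*Proof.* *Lemma 1.* If $PQ$ is optimal at $\lambda$, then by (9) $P$ is optimal at $g(Q)\lambda$ and $Q$ is optimal at $\lambda h(P)$. This gives part (a). Again by (9),

$$\phi^-_{QQ'}(g\mu)=F_\mu(Q')-F_\mu(Q)=\pi(g)\,\phi^+_{QQ'}(\mu h)\ ,$$

and

$$\ell_{\alpha^{-1},\beta^{-1}}=-\ell_{\alpha,\beta}/\pi(\alpha)\ . \tag{11}$$

Exchanging $Q$ and $Q'$ inverts $\alpha$ and $\beta$, so part (b) follows.

*Lemma 2.* All products of tests have $O(n\log M)$ bits. The proof is unchanged, except that the lower side of the rectangle is taken on the axis $\pi=0$.

*Lemma 3.* Let $AB$ be optimal at $\lambda$. Its position at $m$ is $z=g(B)\lambda h(A)$, and its cost is $c(g(A)\,z\,h(B))$. Let $\phi^+_{SS'}=\ell_{\alpha_1,\beta_1}$ for a suffix $S$ of $A$, and $\phi^-_{RR'}=\ell_{\alpha_2,\beta_2}$ for a prefix $R$ of $B$. Making both replacements changes the cost to $c(g(A)\,\alpha_1\alpha_2z\beta_1\beta_2\,h(B))$. Optimality therefore gives $c(\alpha_1\alpha_2z\beta_1\beta_2)\ge c(z)$. Using (9), we can write this in two ways:

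$$\phi^+_{SS'}(z)+\pi(\alpha_1)\,\phi^-_{RR'}(z\beta_1)\ge0\ ,\qquad\phi^-_{RR'}(z)+\phi^+_{SS'}(\alpha_2z)\ge0\ . \tag{12}$$

Let $\ell=\ell_{\alpha,\beta}$ denote $\phi^+_{SS'}$ in part (a) of Lemma 3, and $\phi^-_{RR'}$ in part (b). Let $\theta=\pi(\alpha)\in[1/2,2]$. In both parts,

$$0\le\ell(z)\le w\ ,\quad-w\le\ell(z')\le0\ ,\quad0\le\phi(z')\le2\phi(z)\ ,\quad\alpha z'\beta=z'+(\ell(z'),0)\ .$$

(a) Apply the first inequality in (12) to $e$ and, using (11), to $e'$. We get $\phi(z\beta)\ge-2w$ and $\phi(z'\beta^{-1})\ge-w$.

Since $x\beta=x+\pi(x)\,(c(\beta),\pi(\beta)-1)$, there is a constant $\xi$ such that $\phi(x\beta)=\phi(x)+\pi(x)\xi$ for all $x$. The two inequalities become

$$\pi(z)\xi\ge-2w-\phi(z)\ ,\qquad\theta\pi(z')\xi\le w+\phi(z')\ .$$

Lemma 2, applied to the affine function $\pi$, gives $\pi(z')\le2\pi(z)$. Hence $|\pi(z')\xi|\le4(w+\phi(z))$.

Now $\Theta_S\Theta_{S'}^{-1}z'=\alpha z'\beta^{-1}=z'\beta^{-2}+(\ell(z'),0)$. At this point, $|\phi|$ is at most

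$$\big|\phi(z')-(\theta+\theta^2)\pi(z')\xi\big|+w\ \le\ 26\,(w+\phi(z))\ .$$

(b) Apply the second inequality in (12) to $e$ and to $e'$. We get $\phi(\alpha z)\ge-w$ and $\phi(\alpha^{-1}z')\ge-w/\theta$.

Since $\alpha x=\theta x+(c(\alpha),0)$, there is a constant $\xi$ such that $\phi(\alpha x)=\theta\phi(x)+\xi$ for all $x$. The two inequalities become $-w-\theta\phi(z)\le\xi\le w+\phi(z')$. Hence $|\xi|\le w+2\phi(z)$.

Now $\Theta_R^{-1}\Theta_{R'}z'=\alpha^{-1}z'\beta=\alpha^{-2}z'+(\ell(z')/\theta^2,0)$. At this point, $|\phi|$ is at most

$$\frac{|\phi(z')-(1+\theta)\xi|+w}{\theta^2}\ \le\ 10w+20\phi(z)\ .$$

Both bounds are as required. □

*Proof of Theorem 2.* Section 4.2 uses only Lemmas 1–3, the convexity of the cells, and the facts that the maps $\Theta$ are affine and compose along paths. By Lemma 6, the bound of Theorem 3 holds here, with $W$ and $\Lambda$ polynomial in $N$.

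The algorithm of Sect. 5, with $\lambda$ restricted to $\Gamma$, therefore runs in time $N^{O(\log^2N)}$. Among the paths stored at the last-layer nodes with $k$ tests in the front, return one that minimizes $F_\lambda$ at $\lambda=(c_0,\pi_0)$. □

## 7 Conclusions

With one pinned task and integer data, the convex hull that links the sum constraint of that task to the SDCCP objective has quasi-polynomially many vertices. A dynamic program that keeps only extreme partial sequences computes it. The same method minimizes the exact expected cost of testing. Neither problem is NP-hard unless all of NP can be solved in quasi-polynomial time.

Several questions remain. We do not know whether $\mathcal H$ can have superpolynomially many vertices, or whether the optimization problem is in P. The dependence of our bound on the size of the numbers enters only through Lemma 2, and may be unnecessary. Finally, two pinned tasks lead to cells in four dimensions. There the planarity argument of Lemma 2 is not available, and the complexity remains open.
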